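# Mean Freezing for Single-Machine Scheduling: The Complexity of Weighted Variance and Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

When several jobs share one machine, uniform service can matter as much as fast service. The classical criterion for this is the weighted variance of the completion times, introduced in 1972. It can be minimized in pseudo-polynomial time when shorter jobs have larger weights, but the case of arbitrary weights has remained open. We study it with a device from risk-averse reinforcement learning: measuring dispersion around a frozen centre makes it additive, and the error is an explicit square. We prove that weighted variance minimization is strongly NP-hard, so it has no fully polynomial-time approximation scheme (FPTAS) unless P = NP. Used in reverse, the device reveals a variance problem inside $1\,\|\sum w_jC_j^2$, whose complexity has also been open. We prove that this problem is NP-hard, and we give a pseudo-polynomial algorithm and an FPTAS for it.

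## 1 Introduction

Sequencing jobs on one machine is easy when the cost of a job is linear in its completion time: it suffices to sort by weight per unit of length (Smith 1956). Linear costs, however, ignore how unevenly the jobs are served. Two quadratic criteria address this. Merten and Muller (1972) proposed the weighted variance of the completion times, and Townsend (1978) studied the weighted sum of their squares, which we call the *quadratic cost*.

Neither problem has been fully classified. Variance minimization is weakly NP-hard (Kubiak 1993), but its pseudo-polynomial algorithms and approximation schemes need restrictions on the weights (Cai 1995; Woeginger 1999). The quadratic cost has a polynomial-time approximation scheme (Megow and Verschae 2018), but neither a polynomial algorithm nor a hardness proof has been available (Bansal et al. 2017).

Our starting point is the treatment of *reward volatility* by Bisi et al. (2019). They consider the variance of the per-step reward under the occupancy measure of a policy. When its centre is frozen at the mean of a reference policy, this variance becomes an additive cost. The cross term vanishes, and their performance difference lemma identifies the remaining error as the squared displacement of the mean. They use this to improve policies monotonically. We use it to move between variance problems and additive problems in both directions.

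Our first contribution is that weighted variance minimization is **strongly NP-hard**. The known algorithms therefore cannot be extended to arbitrary weights unless P = NP. Our second contribution is a classification of the quadratic cost: minimizing it is **NP-hard, but admits a pseudo-polynomial algorithm and an FPTAS**. The algorithms need one further ingredient, an exact rule for the relative order of any two jobs in an optimal schedule.

Section 2 fixes the notation, and Section 3 relates the two criteria. Section 4 treats the variance and Section 5 the quadratic cost, with the algorithms in Section 5.1. Earlier work is discussed in Section 6. All proofs are in Appendix A.

## 2 Preliminaries

An instance has $n$ jobs with positive integer lengths $p_j$ and weights $w_j$. Rational data can be scaled to integers. We write $P=\sum_jp_j$, $W=\sum_jw_j$ and $\rho_j=w_j/p_j$, and $p(Z)$ denotes the total length of a set $Z$ of jobs.

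A schedule runs the jobs in some order from time $0$, without idle time. Job $j$ starts at $S_j$, completes at $C_j=S_j+p_j$, and has midpoint $m_j=(S_j+C_j)/2$. A schedule is *V-shaped* if its sequence of lengths is first non-increasing and then non-decreasing.

A problem is *strongly* NP-hard if it remains NP-hard when all numbers are polynomially bounded. An FPTAS returns a solution within a factor $1+\varepsilon$ of the optimum, in time polynomial in the input size and $1/\varepsilon$. We rely on two known results.

- **Equal-Cardinality Partition** is NP-complete (Garey and Johnson 1979). Given positive integers $a_1,\dots,a_q$, it asks for signs $\epsilon_i=\pm1$ with $\sum\epsilon_i=\sum\epsilon_ia_i=0$.
- **Distinct 3-Partition** is strongly NP-complete (Hulett, Will, and Woeginger 2008). Given $3q$ distinct positive integers $b_v\le B$ with sum $qB$, it asks for a partition into triples of sum $B$.

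## 3 Dispersion Measures

For a centre $y\in\mathbb R$, define the *frozen cost* of a schedule as
$$F_y=\sum_jw_j(C_j-y)^2 .$$
The quadratic cost is $F_0$. The weighted variance is $\nu^2=F_J$, where $J=\sum_jw_jC_j/W$ depends on the schedule. The following classical identity is the static form of the performance difference lemma of Bisi et al.

**Lemma 1 (Frozen Mean).** *For every schedule and every $y$,*
$$F_y=\nu^2+W(J-y)^2 .$$

The quadratic cost rewards early completion of every job, so it does not appear to measure dispersion. For suitable weights, however, it does. If $w_j=p_j/(P+p_j)$, the cross term produced by recentring at $P/2$ is an integral over the time the machine is occupied. This integral vanishes for every schedule.

To state the consequence, let $z_1>\dots>z_h$ be the distinct lengths, and let $R(z)$ be the total length of the jobs shorter than $z$. In a V-shaped schedule, the jobs of length $z_h$ are consecutive. Give each other job the sign $+1$ if it precedes them and $-1$ otherwise. Every choice of signs arises from a V-shaped schedule. For $z>z_h$, let $\Delta(z)$ be the signed total length of the jobs of length at least $z$.

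**Lemma 2 (Hidden Variance).** *Let the lengths be positive rationals and let $w_j=p_j/(P+p_j)$. Every schedule minimizing $F_0$ is V-shaped. On V-shaped schedules, $F_0=c+\Psi/(4P^2)$, where $c$ is a constant computable in polynomial time and*
$$\Psi=\sum_{k<h}\kappa(z_k)\,\Delta(z_k)^2,\qquad \kappa(z_k)=\frac{P^2\,(z_k-z_{k+1})\,R(z_k)}{(P+z_k)(P+z_{k+1})}.$$

As an illustration, take lengths $1,2,3$ and weights $12,21,28$, which are proportional to those of the lemma. Smith's rule gives the order $(1,2,3)$, of quadratic cost $1209$, and the reverse order costs exactly the same. The optimal orders are $(2,1,3)$ and $(3,1,2)$, both of cost $1200$. The job with the highest weight per unit of length thus belongs in the middle, with the others balanced around it.

## 4 Weighted Variance Minimization

In this section we force the mean to a known position. Two very heavy jobs of length $2\tau$ must be adjacent, and they hold the mean almost exactly at the average of their completion times. By Lemma 1, the other jobs then pay additive costs on the two sides. Two very long jobs at the ends of the schedule prescribe the load of each side. This leads to the following problem.

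**Two-Sided Scheduling.** The input consists of jobs and integers $\tau\ge1$, $0\le X\le P$ and $K\ge0$. The jobs are to be split into a left and a right sequence, each timed from $0$. The question is whether this can be done so that the left sequence has length exactly $X$ and
$$\sum_{j\text{ left}}w_j(3\tau+S_j)^2+\sum_{j\text{ right}}w_j(\tau+C_j)^2\le K. \tag{1}$$

**Lemma 3.** *Two-Sided Scheduling reduces in polynomial time to the threshold problem for $\nu^2$. The numbers produced are bounded by a polynomial in the number of jobs and the input numbers.*

The two sides are not symmetric, since a job pays for its own length only on the right. We exploit this by arranging jobs in a matrix whose rows determine the best order on the left and whose columns determine it on the right. Up to a small error, the cost becomes a sum of squared loads plus a linear term. The low-order digits of the lengths freeze the linear term. What remains is the squared deviation of the loads from prescribed targets.

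**Lemma 4.** *Two-Sided Scheduling is strongly NP-hard.*

**Theorem 5.** *Deciding whether some schedule has $\nu^2$ at most a given threshold is strongly NP-complete. Unless P = NP, minimizing $\nu^2$ admits neither a pseudo-polynomial algorithm nor an FPTAS.*

By Lemma 1, the same conclusions hold for minimizing the weighted squared deviation from a common due date that may be chosen freely.

## 5 Quadratic Cost Minimization

Lemma 2 turns the quadratic cost into a balancing problem, but every partial imbalance is penalized, not just the final one. We handle this with groups of four jobs of almost equal length. At leading order, each group has two equally good orientations. At the next order, the orientations interact through the square of a single signed sum.

**Theorem 6.** *Deciding whether some schedule has $\sum_jw_jC_j^2$ at most a given threshold is NP-complete.*

### 5.1 Computing optimal schedules

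The reduction behind Theorem 6 uses exponentially large numbers. We now show that this is unavoidable unless P = NP.

**Lemma 7 (Ordering Lemma).** *Consider a schedule minimizing $F_0$ and two jobs with $p_j<p_\ell$. Then $j$ precedes $\ell$ if and only if*
$$\rho_j\,(2S_\ell+p_\ell+2p_j)>\rho_\ell\,(2S_\ell+2p_\ell+p_j). \tag{2}$$

Inequality (2) says that $j$ would go first if the two jobs were run back to back from time $S_\ell$. The lemma applies however many jobs lie between them. The start time of a job therefore determines which shorter jobs precede it.

Number the jobs so that $p_1\le\dots\le p_n$. For an integer $t\ge0$, let $\mathrm{Pre}(\ell,t)$ be the set of $j<\ell$ satisfying (2) with $S_\ell=t$. Let $\mathrm{Post}(\ell,t)$ contain the remaining $j<\ell$. For fixed $\ell$, the sets $\mathrm{Pre}(\ell,t)$ increase with $t$, so there are at most $n$ of them.

Let $\mathcal B$ consist of the empty set, the set $[n]$ of all jobs, all Pre and Post sets, and all intersections of a Pre set with a Post set. Then $|\mathcal B|=O(n^4)$. For $Z\in\mathcal B$ and $0\le t\le P-p(Z)$, put $V(\emptyset,t)=0$ and otherwise use the Bellman equation
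$$V(Z,t)=\min_Y\Big\{V(Y,t)+w_\ell\,t'^2+V\big(Z\setminus(Y\cup\{\ell\}),\,t'\big)\Big\}. \tag{3}$$
Here $\ell=\max Z$ and $t'=t+p(Y)+p_\ell$. The set $Y$ ranges over the sets $Z\cap\mathrm{Pre}(\ell,\cdot)$ for which both subproblems belong to $\mathcal B$. An empty minimum is $+\infty$.

> **Algorithm 1: Quadratic Cost Minimization**
>
> **Input:** the jobs, and optionally an accuracy $\varepsilon\in(0,1]$.
>
> 1. Compute $\mathcal B$ and the admissible splits of each of its members.
> 2. For an exact solution, let $\mathcal G=\{0,\dots,P\}$. Otherwise, let $\mathcal G$ contain the terms up to $P$ of the sequence $g_0=0$, $g_{i+1}=\lfloor(1+\frac{\varepsilon}{4n})g_i\rfloor+1$.
> 3. Evaluate (3) for $t\in\mathcal G$ in order of increasing $|Z|$, rounding the time argument of the last term down to $\mathcal G$.
> 4. Return the order given by the minimizing splits for $V([n],0)$.

**Theorem 8.** *The exact version of Algorithm 1 minimizes $\sum_jw_jC_j^2$ in $O(n^5P)$ arithmetic operations. The approximate version is an FPTAS using $O(n^6\varepsilon^{-1}\log(2P))$ arithmetic operations.*

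## 6 Related Works

This work draws on three lines of research. The first concerns completion-time variance. For equal weights, optimal schedules are V-shaped (Eilon and Chowdhury 1977). This yields a pseudo-polynomial algorithm and an FPTAS (De, Ghosh, and Wells 1992), which match the weak NP-hardness proved by Kubiak (1993). Cai (1995), Woeginger (1999), and Cheng and Kubiak (2005) cover *agreeable* weights, where shorter jobs are at least as heavy. Pereira and Vásquez (2017) give dominance rules and exact methods for weighted squared deviation with general weights. Theorem 5 shows that some restriction on the weights is necessary for the pseudo-polynomial results, unless P = NP.

The second line concerns nonlinear completion costs. Höhn and Jacobs (2015) analyze Smith's rule and prove strong NP-hardness for piecewise linear costs. Megow and Verschae (2018) give an approximation scheme for general monotone costs, which is not fully polynomial. Bansal et al. (2017) record the complexity of power costs as open and prove global dominance rules, including a conjecture of Mondal and Sen (2000). The "if" direction of Lemma 7 is essentially one of their rules, and we include a short proof for completeness. The converse is the new part, and it makes the dynamic program possible. Splitting at the longest job is borrowed from Lawler's (1977) algorithm for total tardiness. Encoding Partition by products with prefix sums, as in the last step of the proof of Theorem 6, is familiar from half-product minimization (Badics and Boros 1998).

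The third line is variance-penalized sequential decision making, where frozen centres appear in Filar, Kallenberg, and Lee (1989), Bisi et al. (2019), and Zhang, Liu, and Whiteson (2021). In scheduling, Bagchi, Sullivan, and Chang (1987) already related variance to deviation from a due date. We claim no novelty for Lemma 1.

To our knowledge, Theorems 5, 6 and 8 are new. The attributions above, other than that to Bisi et al., are from memory, and we have not checked the most recent scheduling literature. The proofs depend only on the two hardness results stated in Section 2.

## 7 Conclusions

Freezing the mean connects two classical scheduling problems and helps determine the complexity of both. With arbitrary weights, minimizing the variance of the completion times is strongly NP-hard. Minimizing the sum of their squares is NP-hard as well, but it has a pseudo-polynomial algorithm and an FPTAS. We leave open whether the weighted variance has a polynomial-time approximation scheme, and whether our results on the quadratic cost extend to other exponents.

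## A Proofs

Symbols introduced inside a proof are local to it.

### A.1 Frozen mean and hidden variance

**Proof of Lemma 1.** Expand $((C_j-J)+(J-y))^2$ and use $\sum_jw_j(C_j-J)=0$. ∎

**Proof of Lemma 2.** Put $y=P/2$. Since $C_j=(m_j-y)+(P+p_j)/2$,
$$w_jC_j^2=w_j(m_j-y)^2+p_j(m_j-y)+\tfrac14w_j(P+p_j)^2 .$$
The middle terms sum to $\int_0^P(t-y)\,dt=0$. Also, $p_j(m_j-y)^2=\int_{S_j}^{C_j}(t-y)^2dt-p_j^3/12$. Hence, with explicit constants $c'$ and $c''$,
$$F_0=c'+\sum_jw_j(m_j-y)^2=c''+\sum_j\frac1{P+p_j}\int_{S_j}^{C_j}(t-y)^2\,dt. \tag{4}$$

Suppose that $i$ immediately precedes $j$, and that together they occupy an interval with centre $x$. Swapping them changes (4) by $2p_ip_j(\rho_i-\rho_j)(x-y)$. In an optimal schedule, therefore, $p_i\ge p_j$ if $x<y$, and $p_i\le p_j$ if $x>y$. The centres $x$ increase strictly along the schedule, so the schedule is V-shaped.

Next, substitute into (4) the expansion
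$$\frac1{P+p_j}=\frac1{P+z_1}+\sum_{k<h}\Big(\frac1{P+z_{k+1}}-\frac1{P+z_k}\Big)\mathbf 1[p_j<z_k].$$
In a V-shaped schedule, the jobs shorter than $z_k$ fill an interval of length $R(z_k)$ centred at $y+\Delta(z_k)/2$. The integral of $(t-y)^2$ over this interval is $R(z_k)^3/12+R(z_k)\Delta(z_k)^2/4$. This gives the formula. ∎

### A.2 Freezing the mean with four jobs

**Proof of Lemma 3.** Let $P$ be the total length of the given jobs. Define
$$A=3\tau+X,\qquad \Omega=10(K+\tau+P),$$
$$Q=\Omega A-(\tau+P-X),\qquad \Theta=\Omega(\Omega+1)A^2+K.$$
Then $\Omega\ge20$, $Q\ge0.9\,\Omega A$, and $\Theta\le1.1(\Omega A)^2<2Q^2$. Add four jobs:

- a *left guard* of length $2Q$ and weight $\Omega$;
- a *right guard* of length $Q$ and weight $1$;
- two *anchors*, each of length $2\tau$ and weight $\Pi=(W'T)^2$.

Here $T$ is the total length of all jobs, and $W'$ is the total weight of the non-anchors. All these numbers are polynomially bounded, and $\Theta<T^2\le\Pi$. We claim that the given instance is positive if and only if some schedule has $\nu^2\le2\Pi\tau^2+\Theta$.

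*The anchors.* For any schedule, let $y$ be the average of the anchors' completion times. The anchors contribute zero to $\sum w_j(C_j-y)$, so Lemma 1 gives
$$0\le F_y-\nu^2\le\frac{(W'T)^2}{2\Pi}=\frac12 .$$
If the anchors are not adjacent, they contribute at least $\Pi(2\tau+1)^2/2\ge2\Pi\tau^2+2\Pi$ to $F_y$, and $\nu^2$ exceeds the threshold.

If they are adjacent, they fill $[y-3\tau,y+\tau]$ and contribute $2\Pi\tau^2$. Moreover, $F_y$ is then an integer. The threshold is therefore met exactly when the non-anchors contribute at most $\Theta$ to $F_y$. Reading the jobs on each side outwards from the anchors, this contribution is the cost in (1), with the guards included.

*The guards.* Suppose that this cost is at most $\Theta<2Q^2$. The left guard must be on the left, since on the right it would pay at least $4Q^2$. It must be outermost, since a job beyond it would pay at least $4Q^2$. The right guard must then be on the right, since otherwise the left guard would pay at least $\Omega Q^2$. There it pays at least $Q^2$, as would any job beyond it, so it too is outermost.

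With the guards in these positions, let the given jobs on the left have total length $X+d$. The guards together pay
$$\Omega(A+d)^2+(\Omega A-d)^2=\Omega(\Omega+1)A^2+(\Omega+1)d^2 .$$
Since $\Omega>K$, the total is at most $\Theta$ exactly when $d=0$ and the given jobs satisfy (1). ∎

### A.3 Strong NP-hardness

**Proof of Lemma 4.** Take an instance of Distinct 3-Partition with $q\ge2$, and put $M=q^2+4qB$. For each *row* $u\in\{\pm1,\dots,\pm q\}$ and each *column* $v\in\{1,\dots,3q\}$, create a job $j=(u,v)$ with
$$p_j=M+u+3b_v,\qquad r_j=b_v-u,\qquad w_j=p_j\Big(1+\frac{r_j}{2\tau}\Big),\qquad\text{where }\tau=4MP^3 .$$
Note that $|r_j|\le M$. Put $X=6q(M+B)=P/q$.

*Step 1: perfect sets.* Call a set $Z$ of jobs *perfect* if it has length $3(M+u+B)$ in every row $u$ and length $2(M+3b_v)$ in every column $v$. A perfect set has $p(Z)=X$.

Any sum of distinct row indices has absolute value at most $q^2<M$. The column condition therefore forces exactly two jobs in each column, lying in opposite rows $u$ and $-u$. Since $3qB<M+u$, the row condition forces exactly three jobs in each row, with numbers $b_v$ summing to $B$. Thus the perfect sets are exactly the sets
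$$\{(\pm u,v):1\le u\le q,\ v\in T_u\}, \tag{5}$$
where $T_1,\dots,T_q$ is a solution of the 3-Partition instance.

*Step 2: the cost of a split.* Put $(\theta,\sigma)=(3,-1)$ on the left and $(\theta,\sigma)=(1,1)$ on the right. In (1), job $j$ pays $w_j(\theta\tau+h_j)^2$, where $h_j=m_j+\sigma p_j/2\in[0,P]$. Expanding gives
$$w_j(\theta\tau+h_j)^2=\int_{S_j}^{C_j}(\theta\tau+t)^2dt+(\theta r_j+\sigma p_j)\,p_jm_j+f_\sigma(j)+\frac{p_jr_jh_j^2}{2\tau}, \tag{6}$$
where
$$f_\sigma(j)=\tfrac16p_j^3+\sigma\theta\tau p_j^2+\tfrac12\theta^2\tau p_jr_j+\tfrac12\sigma\theta p_j^2r_j .$$
The last terms of (6) sum to at most $MP^3/(2\tau)=1/8$ in absolute value. Call the sum of all the other terms the *main cost*.

Fix the left set $Z$, with $p(Z)=X$. The integrals in (6) then sum to a constant, and so does $\sum p_jm_j$ on each side. The coefficient $\theta r_j+\sigma p_j$ equals
$$-M-4u=-M-4(q+1)+4\sum_{k=-q}^{q}\mathbf 1[u\le k]\quad\text{on the left},$$
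$$M+4b_v=M+4\sum_{k=1}^{B}\mathbf 1[b_v\ge k]\quad\text{on the right}.$$

Let $L_k$ be the length of the left jobs with $u\le k$, and $R_k$ the length of the right jobs with $b_v\ge k$. For any set of jobs of total length $L$ on one side, $\sum p_jm_j$ is the integral of $t$ over their intervals. It is therefore at least $L^2/2$, with equality when these jobs come first. Sorting the left side by increasing $u$ and the right side by decreasing $b_v$ attains all these bounds simultaneously. The minimum main cost for $Z$ is thus
$$c_0+\sum_{j\in Z}f_{-1}(j)+\sum_{j\notin Z}f_1(j)+2\sum_kL_k^2+2\sum_kR_k^2, \tag{7}$$
where $c_0$ is an explicit constant.

*Step 3: recentring.* Define the targets
$$L_k^*=\sum_{u\le k}3(M+u+B),\qquad R_k^*=\sum_{v:\,b_v\ge k}(2q-2)(M+3b_v),$$
and the non-negative integer
$$D(Z)=\sum_k(L_k-L_k^*)^2+\sum_k(R_k-R_k^*)^2 .$$
Column $v$ has total length $2q(M+3b_v)$, and the $b_v$ are distinct. Taking differences between consecutive values of $k$ shows that $D(Z)=0$ exactly when $Z$ is perfect.

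Expression (7) equals $\Lambda(Z)+2D(Z)$. Here $\Lambda$ is obtained from (7) by replacing $L_k^2$ with $L_k^*(2L_k-L_k^*)$, and likewise for $R_k^2$. It is affine in $Z$, so we may write $\Lambda(Z)=\lambda_0+\sum_{j\in Z}\lambda_j$.

All perfect sets have the same value of $\Lambda$. Indeed, they have $L_k=L_k^*$ and $R_k=R_k^*$, and $f_{-1}-f_1$ is a polynomial of total degree at most three in $(u,b_v)$. By (5), the required moments are
$$\sum_{(u,v)\in Z}u^\alpha b_v^\beta=\begin{cases}0&\alpha\text{ odd},\\ 2\sum_vb_v^\beta&\alpha=0,\\ 6\sum_{u=1}^qu^2&(\alpha,\beta)=(2,0),\\ 2B\sum_{u=1}^qu^2&(\alpha,\beta)=(2,1).\end{cases}$$
Let $\Lambda^*$ be the value given by these formulas. It can be computed whether or not a perfect set exists. The numbers $6\lambda_0$, $6\lambda_j$ and $6\Lambda^*$ are integers bounded by a polynomial in $q$ and $B$.

*Step 4: freezing the linear term.* Put
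$$\Gamma=6\Big(\sum_j|\lambda_j|+|\Lambda^*-\lambda_0|\Big),\qquad N=16P(\Gamma+1)(6\tau+2P+1).$$
Keep the weights and $\tau$, and replace the lengths and the left load by
$$p_j'=p_j+6\lambda_j/N,\qquad X'=X+6(\Lambda^*-\lambda_0)/N .$$
For every set $Z$,
$$p'(Z)-X'=\big(p(Z)-X\big)+6\big(\Lambda(Z)-\Lambda^*\big)/N .$$
The first term is an integer, and the second has absolute value less than one. Hence $p'(Z)=X'$ exactly when $p(Z)=X$ and $\Lambda(Z)=\Lambda^*$.

The perturbation moves every start and completion time by at most $\Gamma/N$. Since $\sum w_j\le2P$, it changes the cost of any arrangement by at most $1/8$. Consequently, a left set $Z$ with $p'(Z)=X'$ has optimal cost within $1/4$ of $\Lambda^*+2D(Z)$. A feasible arrangement of cost at most $\Lambda^*+1$ therefore exists exactly when a perfect set exists.

Finally, multiply the weights by $2\tau$, and multiply the lengths, $X'$ and $\tau$ by $N$. Scale the threshold accordingly and round it down. If it is negative, output a fixed negative instance. All data are now integers bounded by a polynomial in $q$ and $B$. ∎

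**Proof of Theorem 5.** Membership in NP is clear, and strong hardness follows from Lemmas 3 and 4. The quantity $W\nu^2=WF_0-(\sum w_jC_j)^2$ is an integer between $0$ and $W^2P^2$. An FPTAS run with $\varepsilon=1/(W^2P^2+1)$ would therefore be an exact pseudo-polynomial algorithm. ∎

### A.4 NP-hardness of the quadratic cost

**Proof of Theorem 6.** Membership in NP is clear. Take an instance of Equal-Cardinality Partition. We may assume that $q$ exceeds any fixed constant, since smaller instances can be solved directly. Put $M=1+\sum a_i$ and $x_i=1+a_i/M\in[1,2]$. A sign vector solves the instance exactly when $\sum\epsilon_ix_i=0$. Otherwise $|\sum\epsilon_ix_i|\ge1/M$.

*The instance.* Define
$$b_i=3-\frac iq,\qquad P_0=q^3+4\sum_ib_i,\qquad \phi(b)=\frac{bP_0^2}{(P_0+b)^2},\qquad \bar c_i=2b_i\phi(b_i)\in[7,18],$$
$$\eta=2^{-q}M^{-2},\qquad d_i=\eta x_i/\bar c_i,\qquad e_i=\eta^2x_i .$$
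Create $q^3$ jobs of length $1$. For each $i=1,\dots,q$, create a group of four jobs with lengths
$$p_i^+=b_i+d_i+e_i,\qquad b_i,\qquad b_i,\qquad p_i^-=b_i-d_i .$$
These satisfy $p_1^+>b_1>p_1^->p_2^+>\dots>p_q^->1$. Use the weights of Lemma 2. All data have polynomial bit length, also after clearing denominators. By Lemma 2, it suffices to find a threshold for $\Psi$.

Below, $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $q$, independent of $M$. Put $\alpha_i=\kappa(p_i^+)$, $\beta_i=\kappa(b_i)$ and $\gamma_i=\kappa(p_i^-)$. The formula for $\kappa$ gives
$$\alpha_i,\beta_i=O^*(\eta),\qquad q^2/2\le\gamma_i=O^*(1).$$
Let $D_0=0$ and $D_i=\Delta(p_i^-)$. Call a choice of signs *balanced* if every group has two jobs of each sign. If the signs are not balanced, the first unbalanced group has $|D_i|\ge1$, and so $\Psi\ge1$.

*Balanced signs.* Let $\epsilon_i$ and $\epsilon_i'$ be the signs of the jobs of lengths $p_i^+$ and $p_i^-$. Every choice of these signs has a balanced completion. Put $E_i=D_{i-1}+\epsilon_i(d_i+e_i)$. Then
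$$D_i=E_i-\epsilon_i'd_i,\qquad \Delta(p_i^+)=D_{i-1}+\epsilon_ip_i^+,\qquad \Delta(b_i)=D_i-\epsilon_i'p_i^- .$$
With $A_i=\alpha_ip_i^+/(d_i+e_i)$ and $B_i=\beta_ip_i^-/d_i$, expansion gives
$$\alpha_i\Delta(p_i^+)^2=\alpha_iD_{i-1}^2+A_i(E_i^2-D_{i-1}^2)+\alpha_ip_i^+b_i,$$
$$\beta_i\Delta(b_i)^2=\beta_iD_i^2+B_i(D_i^2-E_i^2)+\beta_ip_i^-b_i .$$
Summing over the groups, we obtain
$$\Psi=\Psi_0+\sum_i\big(c_iE_i^2+g_iD_i^2\big). \tag{8}$$
Here $\Psi_0=\sum_ib_i(\alpha_ip_i^++\beta_ip_i^-)=O^*(\eta)$ does not depend on the signs, and
$$c_i=A_i-B_i,\qquad g_i=\gamma_i+\beta_i+\alpha_{i+1}+B_i-A_{i+1},\qquad \alpha_{q+1}=A_{q+1}=0 .$$

Put $R_i=q^3+4\sum_{k>i}b_k$. The formula for $\kappa$ also gives
$$A_i=\phi(b_i)(R_i+3b_i)+O^*(\eta),\qquad B_i=\phi(b_i)(R_i+b_i)+O^*(\eta).$$
Thus $c_i=\bar c_i+O^*(\eta)>0$. The function $\phi$ is increasing on $[2,3]$, and $R_i=R_{i+1}+4b_{i+1}$ for $i<q$. Hence $B_i-A_{i+1}\ge-O^*(\eta)$, and $q^2/3\le g_i=O^*(1)$.

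*The threshold.* Set
$$\Psi^*=\Psi_0+\sum_ic_id_i^2+\eta^3\Big(\sum_ix_i^2+\frac1{2M^2}\Big).$$
Since $c_id_i^2\le\frac47\eta^2+O^*(\eta^3)$, we have $\Psi^*\le\Psi_0+q\eta^2<1$. Unbalanced signs therefore exceed the threshold.

Suppose that the signs are balanced and that $\epsilon_i'\ne\epsilon_i$ for some $i$. For the first such $i$, we have $|D_i|\ge2d_i-O^*(\eta^2)\ge\eta/10$. By (8), $\Psi\ge\Psi_0+q^2\eta^2/300>\Psi^*$.

In the remaining case $\epsilon_i'=\epsilon_i$ for every $i$. Then $D_i=\eta^2\sum_{k\le i}\epsilon_kx_k$ and $E_i=D_i+\epsilon_id_i$. Since $c_id_i=\eta x_i+O^*(\eta^2)$, equation (8) becomes
$$\begin{aligned}\Psi&=\Psi_0+\sum_ic_id_i^2+2\eta^3\sum_i\sum_{k\le i}\epsilon_i\epsilon_kx_ix_k+O^*(\eta^4)\\ &=\Psi^*+\eta^3\Big[\Big(\sum_i\epsilon_ix_i\Big)^2-\frac1{2M^2}+O^*(\eta)\Big].\end{aligned}$$
For large $q$, the error inside the bracket is less than $1/(4M^2)$ in absolute value. Hence $\Psi\le\Psi^*$ is attainable exactly when the Partition instance is positive. ∎

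### A.5 The ordering lemma

**Proof of Lemma 7.** Write $p=p_\ell$, $b=p_j$, $s=p-b>0$ and $U=2C_\ell+b$. Inequality (2) then reads $\rho_j(1-s/U)>\rho_\ell$.

Let $\mathcal K$ be the possibly empty block of jobs between $j$ and $\ell$. Let $a$ be its length, $\omega$ its weight, and $H=\sum_{k\in\mathcal K}w_kC_k$. Shifting the block by $x$ changes its cost by $2Hx+\omega x^2$. We use twice the identity
$$b(a+p)+sa=p(a+b). \tag{9}$$

*Case 1: the order is $\ell,\mathcal K,j$.* We show that (2) fails. Put $Y=2H+\omega b$. Since $H\ge\omega C_\ell$, we have $Y\ge\omega U$. Moving $j$ in front of $\mathcal K$ cannot reduce the cost, which gives
$$Y\ge\rho_j\,a\,(U+a+b).$$

Now swap $\ell$ and $j$. The block moves by $-s$, so its cost changes by
$$-s(Y-\omega p)\le-sY(1-p/U).$$
Put $G=U+a$. The cost of $\ell$ increases by $\rho_\ell\,p(a+b)G$, and the cost of $j$ decreases by $\rho_j\,b(a+p)(G-s)$. Since $U>p$, optimality gives
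$$\rho_\ell\,p(a+b)G\ \ge\ \rho_j\Big[b(a+p)(G-s)+sa(G+b)\Big(1-\frac pU\Big)\Big].$$
By (9), the bracket equals
$$p(a+b)G-\frac{sp}{U}\big(bU+a(G+b)\big)=p(a+b)G\Big(1-\frac sU\Big).$$
Thus $\rho_\ell\ge\rho_j(1-s/U)$, as required.

*Case 2: the order is $j,\mathcal K,\ell$.* We show that (2) holds. Scale the weights so that $\rho_j=1$, and suppose for a contradiction that $\rho_\ell\ge1-s/U$.

Label the jobs of $\mathcal K$ as $1,\dots,r$ in schedule order. Put
$$v=v_0=2C_j-b\ge b,\qquad v_k=2C_k-b,\qquad \bar v=v_r=v+2a .$$
Then $v_k-v_{k-1}=2p_k$ and $U=\bar v+4b+2s$. We compare the schedule with three kinds of rearrangement.

First, moving $j$ behind the first $k$ jobs of $\mathcal K$ changes the cost by $b\zeta_k$, where
$$\zeta_k=\sum_{i\le k}\big[p_i(2C_i-p_i)-w_iv_i\big]\ge0 .$$
Write $\zeta=\zeta_r$. Summation by parts, followed by $2C_k-p_k\le v_k+b$, gives
$$\frac{\zeta}{\bar v}\le\sum_k\frac{\zeta_k-\zeta_{k-1}}{v_k}\le a-\omega+b\sum_k\frac{p_k}{v_k}.$$
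By the Cauchy–Schwarz inequality, $\sum_kp_k/v_k\le\frac12\int_v^{\bar v}dt/t\le a/\sqrt{v\bar v}$. Therefore
$$\Lambda:=\frac{ab}{\sqrt{v\bar v}}\ \ge\ \omega-a+\frac\zeta{\bar v}. \tag{10}$$

Second, moving $j$ behind $\ell$ changes the cost by $b\,[\zeta+p(U-2b-s)-\rho_\ell\,p(U-2b)]$. This is non-negative, so
$$\zeta\ge\frac{2bsp}{U}\ge\frac{2bs^2}{U}. \tag{11}$$

Third, swap $j$ and $\ell$. Put $G=2C_j+a+p$, so that $U-G-s=a+2b$. The definition of $\zeta$ gives $2H-\omega b=a(G-p)-\zeta$. The block moves by $s$, and the total change in cost is
$$s\big[a(G-p)-\zeta+\omega p\big]+b(a+p)G-\rho_\ell\,p(a+b)(G+s)\ \ge\ 0 .$$
Apply (9) and the assumed bound on $\rho_\ell$, and divide by $sp$. This yields
$$\omega-a\ \ge\ \frac\zeta p+(a+b)\Big(1-\frac{G+s}U\Big)\ \ge\ \frac{(a+b)(a+2b)}U. \tag{12}$$

Put $x=a/b$. Combining (10), (11) and (12), we get
$$\Lambda U\ \ge\ \frac{2bs^2}{\bar v}+b^2(x^2+3x+2). \tag{13}$$

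It remains to bound $\Lambda U=\Lambda\bar v+4b\Lambda+2s\Lambda$ from above. Put $z=\sqrt{1+2x}$. Since $v\ge b$, we have $\bar v/v\le z^2$ and $v\bar v\ge b^2z^2$. Consequently,
$$\Lambda\bar v\le b^2xz\le b^2\Big(\frac{x^2}2+x+\frac12\Big),$$
$$4b\Lambda\le b^2\,\frac{4x}z\le b^2(2x+1),$$
$$2s\Lambda\le\frac{2bs^2}{\bar v}+\frac{\Lambda^2\bar v}{2b}\le\frac{2bs^2}{\bar v}+\frac{b^2x^2}2 .$$
The first and third lines use the arithmetic–geometric mean inequality. The second is immediate for $z\ge2$. For $z<2$, it follows from $4x/z=2z-2/z<2z-1\le z^2$.

Adding the three lines gives $\Lambda U\le2bs^2/\bar v+b^2(x^2+3x+\frac32)$, which contradicts (13). ∎

### A.6 The algorithms

**Proof of Theorem 8.** Fix an optimal schedule. Among jobs of equal length, the heavier ones come first. We may also assume that identical jobs appear in decreasing order of index. Together with Lemma 7, this shows that for all $j<\ell$, job $j$ precedes $\ell$ exactly when $j\in\mathrm{Pre}(\ell,S_\ell)$.

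*Exact version.* Call a set of consecutive jobs in this schedule a *segment* if each job adjacent to it has a larger index than all its members. A non-empty segment with left neighbour $\ell$ and right neighbour $\ell'$ equals
$$\mathrm{Post}(\ell,S_\ell)\cap\mathrm{Pre}(\ell',S_{\ell'}).$$
If a neighbour is missing, the corresponding set is replaced by $[n]$. Hence every segment belongs to $\mathcal B$.

Removing the job of largest index from a segment leaves two segments, and this split is admissible in (3). Starting from $[n]$, the recursion can therefore reproduce the optimal schedule. Conversely, every finite value $V(Z,t)$ is the cost of an actual order of $Z$ started at time $t$. Thus $V([n],0)$ is the optimum.

For $j<\ell$, the ratio $(2t+p_\ell+2p_j)/(2t+2p_\ell+p_j)$ is non-decreasing in $t$. The sets $\mathrm{Pre}(\ell,\cdot)$ thus form a chain, which is found by solving one linear inequality for each $j$. Storing sets in a binary trie, we compute $\mathcal B$ and all admissible splits in $O(n^6)$ operations. The recursion has $O(n^4|\mathcal G|)$ states, each with at most $n$ splits. Since $P\ge n$, the exact version uses $O(n^5P)$ operations.

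*Approximate version.* Put $\delta=\varepsilon/(4n)$. Rounding an integer $t\le P$ down to $\mathcal G$ gives a value $g$ with $g\le t\le(1+\delta)g$. Rounding down cannot increase the cost charged to any sequence of splits, so the computed value is at most the optimum.

Each completion time charged in the returned order is obtained by adding positive lengths and rounding at most $n$ times. The true completion time is therefore at most $(1+\delta)^n$ times the charged one. The returned schedule costs at most $(1+\delta)^{2n}\le e^{\varepsilon/2}\le1+\varepsilon$ times the optimum.

Finally, $|\mathcal G|=O(n\varepsilon^{-1}\log(2P))$, and all numbers have polynomial bit length. This gives the stated running time. ∎
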